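\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Exp}{Exp}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\T}{\mathsf T}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\sk}[1]{[#1]_\times}

\title{A Short Proof of Intrinsic Path-Following Linearization on
$\mathsf{SO}(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akhtar recently proved that, on a tubular neighborhood of any smooth
embedded closed curve in $\SO$, a smooth torque feedback independently
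assigns the tangential and transverse covariant accelerations of a fully
actuated rigid body. We give a short proof of this theorem, for the same
feedback on the same neighborhood. In Fermi coordinates built from a
parallel normal frame, the intrinsic velocities and accelerations are
ordinary time derivatives, and the feedback is the computed-torque law. The
connector, the horizontal--vertical splitting, and the pullback-bundle
calculus of the original argument are replaced by one application of the
product rule. We also recover the exponential estimate for
proportional--derivative transverse feedback and, when the tangential
subsystem is autonomous and forward complete, the invariant neighborhood of
the path. The Jacobian that enters the torque is given in closed form in
terms of the frame.
\end{abstract}

\section{Introduction}

A spacecraft that slews an instrument, or a manipulator that reorients a
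tool, must often keep its attitude on a given route, while the timing of the
motion matters less. Path following treats such a task by stabilizing the
route as a set. Transverse feedback linearization achieves this by splitting
the dynamics into motion across the path and motion along
it~\cite{NFM10,HNW13}. For paths in Euclidean space, suitable coordinates
come from arc length and a moving frame. The Frenet--Serret frame is used
in~\cite{GKN15}, and Bishop's parallel frame~\cite{Bis75} is used
in~\cite{BGK17}. On manifolds, related objectives have been pursued through
virtual holonomic constraints~\cite{CCM18} and, for first-order models on
Lie groups, through guiding vector fields~\cite{BPYG26}.

The work closest to ours is that of Akhtar~\cite{Akh26}. Its main result,
\cite[Thm.~5]{Akh26}, linearizes the fully actuated attitude dynamics on a
tube around any smooth embedded closed path in $\SO$. The proof has three
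stages. A decoupling operator is shown to be invertible by means of the
connector of the normal connection and the horizontal--vertical splitting of
the tangent bundle of the normal bundle~\cite[Prop.~2]{Akh26}. Second-order
kinematics are then derived from connections on two pullback
bundles~\cite[Prop.~4]{Akh26}. Finally, the operator is inverted smoothly in
local trivializations.

We observe that these stages can be bypassed because the path is
one-dimensional. Its tangent and normal bundles then have parallel frames,
and in these frames \emph{the decoupling operator is the differential of a
coordinate chart}. It is therefore invertible automatically, and the rest of
the theorem follows from differentiating the relation $\Omega=M(x)\dot x$
between angular velocity and coordinate velocity.

The tools are classical: Fermi coordinates~\cite{Gra04}, parallel normal
frames~\cite{Bis75,Eta13}, and computed torque~\cite{MLS94}. Linearizing in
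a parallel frame is the idea of~\cite{BGK17} for paths in $\R^3$. Such
frames also occur in~\cite[Rem.~1 and Prop.~6]{Akh26}, where they are
introduced after the theorem to interpret its normal form and to prove
stability. Here they are introduced first and are used to prove the theorem
itself. We rely on no result of~\cite{Akh26}.

This paper contributes the following.
\begin{enumerate}
\item We prove \cite[Thm.~5]{Akh26} in full and identify its feedback with a
computed-torque law that contains no operator inverse; see
Lemma~\ref{lem:fermi} and Theorem~\ref{thm:main}.
\item We rederive the transverse exponential estimate of~\cite{Akh26} and,
for an autonomous forward complete tangential subsystem, its invariant
neighborhood; see Corollary~\ref{cor:stab}.
\item We express the Jacobian $M$ in closed form in terms of the parallel
frame; see Proposition~\ref{prop:M}.
\end{enumerate}

\section{Preliminaries and Rigid-Body Dynamics}

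We use the notation of~\cite{Akh26}; background can be found
in~\cite{BL04,Lee18}. For $\xi\in\R^3$, let $\sk{\xi}$ be the matrix of
$y\mapsto\xi\times y$. The group $Q=\SO$ carries the bi-invariant metric
$\langle R\sk{\xi},R\sk{\zeta}\rangle=\xi^T\zeta$. Along a curve with
$\dot R=R\sk{\Omega}$, its Levi--Civita connection is
\begin{equation}\label{eq:LC}
 \nabla_{\dot R}\big(R\sk{\xi}\big)
 =R\sk{\dot\xi+\tfrac12\Omega\times\xi}.
\end{equation}
Geodesics are thus the curves with constant $\Omega$, and
$\Exp_R(R\sk{\xi})=R\exp\sk{\xi}$.

The body has inertia $J=J^T\succ0$, is driven by a torque $\tau\in\R^3$, and
obeys
\begin{equation}\label{eq:euler}
 \dot R=R\sk{\Omega},\qquad J\dot\Omega+\Omega\times J\Omega=\tau .
\end{equation}
We always write $V=R\sk{\Omega}$ for the velocity. The second equation then
reads $\nabla_VV=F(R,V)+G_R\tau$, where
\begin{equation}\label{eq:FG}
\begin{aligned}
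 F(R,V)&=-R\sk{J^{-1}(\Omega\times J\Omega)},\\
 G_R\tau&=R\sk{J^{-1}\tau}.
\end{aligned}
\end{equation}

\section{Attitude Paths and Fermi Coordinates}
\label{sec:tube}

Let $\C\subset Q$ be a smooth embedded closed curve of length $L$, and let
$\gamma:\R\to\C$ be an $L$-periodic parameterization by arc length. Denote
the normal bundle by $\pi_N:N\C\to\C$. Projecting $\nabla$ orthogonally onto
$\T\C$ and $N\C$ gives the metric connections $\nabla^\C$ and
$\nabla^\perp$. For a pair consisting of a tangent field and a normal field
along a curve $q(t)$ in $\C$, we abbreviate
\[
 D_t(w^\parallel,w^\perp)
 :=\big(\nabla^\C_{\dot q}w^\parallel,\ \nabla^\perp_{\dot q}w^\perp\big).
\]

Let $\Exp^\perp$ be the restriction of $\Exp$ to $N\C$, and let
$N^{<\delta}\C$ be the set of normal vectors of length less than $\delta$.
Fix \emph{any} $\delta>0$ for which $\Exp^\perp$ maps $N^{<\delta}\C$
diffeomorphically onto an open set $\U\subset Q$. This includes the tube
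used in~\cite{Akh26}. The normal displacement and the projection onto the
path are
\[
 \varepsilon:=\big(\Exp^\perp|_{N^{<\delta}\C}\big)^{-1},\qquad
 P:=\pi_N\circ\varepsilon .
\]

Such radii exist by the usual argument~\cite[Thm.~5.25]{Lee18}, which we
recall. At a zero vector $0_q$, the image of the differential of
$\Exp^\perp$ contains $\T_q\C$ and $N_q\C$, so the differential is
invertible. By compactness, $\Exp^\perp$ is a local diffeomorphism on
$N^{<\delta}\C$ for small $\delta$. If it were injective for no $\delta$,
there would be $\nu_k\ne\nu_k'$ with equal images and lengths tending to
zero. Along a subsequence both would converge to the same $0_q$,
contradicting injectivity near $0_q$.

We now choose coordinates. The field $E_0:=\gamma'$ has unit length, so it
is parallel for $\nabla^\C$. Transport an orthonormal basis of
$N_{\gamma(0)}\C$ along $\gamma$ with $\nabla^\perp$ to obtain parallel
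orthonormal fields $E_1(s),E_2(s)$, $s\in\R$. They need not be periodic.
Define the linear isometry
$E(s):\R^3\to\T_{\gamma(s)}\C\oplus N_{\gamma(s)}\C$ by
\[
 E(s)w:=\big(w_0E_0(s),\ w_1E_1(s)+w_2E_2(s)\big).
\]
Since the three fields are parallel, all smooth functions $s(t)$ and $w(t)$
satisfy
\begin{equation}\label{eq:parallel}
 D_t\big(E(s)w\big)=E(s)\dot w .
\end{equation}
On $\X:=\R\times\{z\in\R^2:\|z\|<\delta\}$, set
\begin{equation}\label{eq:Phi}
 \Phi(s,z):=\Exp^\perp\big(z_1E_1(s)+z_2E_2(s)\big).
\end{equation}
We call $x=(s,z)$ \emph{Fermi coordinates} of the attitude $\Phi(x)$.

\section{Tangential--Transverse Decomposition}

The intrinsic variables of a motion $R(t)$ in $\U$ are
\begin{equation}\label{eq:vars}
 q=P(R),\quad \nu=\varepsilon(R),\quad
 v^\parallel=\dot q,\quad v^\perp=\nabla^\perp_{\dot q}\nu .
\end{equation}
The two velocities depend only on $(R,V)$, and they are linear in $V$. They
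define the \emph{decoupling operator}
\[
 \mathscr D_R:\T_RQ\to\T_q\C\oplus N_q\C,\qquad
 \mathscr D_R[V]:=(v^\parallel,v^\perp).
\]
This is the operator $(dP_R,A_R)$ of~\cite{Akh26}. There, fields along $P$
are differentiated with pullback connections, which by definition means
restricting the field to a curve and applying $D_t$.

\begin{lemma}[Intrinsic variables in Fermi coordinates]\label{lem:fermi}
The map $\Phi:\X\to\U$ is a surjective local diffeomorphism. For a smooth
curve $x(t)$ in $\X$, the motion $R=\Phi(x)$ has $q=\gamma(s)$,
$\nu=z_1E_1(s)+z_2E_2(s)$, and
\begin{equation}\label{eq:dict}
 (v^\parallel,v^\perp)=E(s)\dot x,\qquad
 D_t(v^\parallel,v^\perp)=E(s)\ddot x .
\end{equation}
\end{lemma}

\begin{proof}
When $s$ ranges over an open interval shorter than $L$, the map
$(s,z)\mapsto z_1E_1(s)+z_2E_2(s)$ trivializes $N^{<\delta}\C$ over an arc.
These arcs cover $\C$, and $\Phi$ is this map followed by the diffeomorphism
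$\Exp^\perp$. This gives the first claim and the formulas for $q$ and $\nu$.
Now $\dot q=\dot sE_0$, and \eqref{eq:dict} follows by applying
\eqref{eq:parallel} first to $w=(0,z)$ and then to $w=\dot x$.
\end{proof}

In particular, $(x,\dot x)$ are local coordinates near every point of
$\T\U$. The lifted path $\T\C$ is given by $z=\dot z=0$, that is, by
$\nu=v^\perp=0$.

\subsection{Problem Statement}

The control task posed in~\cite{Akh26} can be phrased as follows.

\begin{problem}\label{prob}
Find a smooth feedback for \eqref{eq:euler} near $\T\C$ that keeps $\T\C$
invariant, makes $(\nu,v^\perp)$ decay exponentially with constants
independent of the motion along $\C$, and leaves the tangential acceleration
free to be chosen.
\end{problem}

\section{Tangential--Transverse Linearization}

The feedback of~\cite{Akh26} involves two more objects. One is the operator
$\mathscr A_R:=\mathscr D_R\circ G_R$. The other is the \emph{geometric
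drift} $\mathscr B=((\nabla dP)(V,V),(\nabla A)(V,V))$, the covariant
derivative of $\mathscr D$ evaluated twice on $V$. By definition,
\[
 \mathscr B(R,V)
 =D_t\big(\mathscr D_{c}[Y(c)]\big)\big|_{t=0}-\mathscr D_R[\nabla_VY],
\]
where $c(t)$ is any curve with $c(0)=R$ and $\dot c(0)=V$, and $Y$ is any
vector field with $Y(R)=V$. Take $Y$ left invariant and let $c$ be its
integral curve. Then $\nabla_VY=0$ by \eqref{eq:LC}, and hence
\begin{equation}\label{eq:B}
 \mathscr B(R,V)=D_t\big(\mathscr D_{c}[\dot c]\big)\big|_{t=0},
 \quad c(t)=R\exp(t\sk{\Omega}).
\end{equation}
In words, $\mathscr B$ is the value of $D_t(v^\parallel,v^\perp)$ for a
rotation at constant angular velocity.

Let $M(x)\in\R^{3\times3}$ be the body Jacobian of $\Phi$, defined by
$d\Phi_x[w]=\Phi(x)\sk{M(x)w}$. It is smooth, and it is invertible because
$\Phi$ is a local diffeomorphism. We write $\dot M:=dM_x[\dot x]$, which is
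a smooth function of $(x,\dot x)$.

\begin{theorem}[Acceleration linearization, {\cite[Thm.~5]{Akh26}}]
\label{thm:main}
Let $\C$ and $\U$ be as in Section~\ref{sec:tube}. Let
$a^\parallel:\T\U\to\T\C$ and $a^\perp:\T\U\to N\C$ be smooth maps whose
values at $(R,V)$ are based at $P(R)$, and put $a=(a^\parallel,a^\perp)$.
Then $\mathscr A_R$ is invertible for all $R\in\U$, the feedback
\begin{equation}\label{eq:fb}
 \tau=\mathscr A_R^{-1}
 \big[a(R,V)-\mathscr B(R,V)-\mathscr D_R[F(R,V)]\big]
\end{equation}
is a smooth map $\T\U\to\R^3$, and the closed-loop system satisfies
\begin{equation}\label{eq:nf}
\begin{aligned}
 \dot q&=v^\parallel, & \nabla^\C_{\dot q}v^\parallel&=a^\parallel,\\
 \nabla^\perp_{\dot q}\nu&=v^\perp, & \nabla^\perp_{\dot q}v^\perp&=a^\perp
\end{aligned}
\end{equation}
throughout $\T\U$. In Fermi coordinates, with $a=E(s)u$, the feedback is
\begin{equation}\label{eq:ct}
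 \tau=J(Mu+\dot M\dot x)+\Omega\times J\Omega ,
\end{equation}
and the closed-loop system is $\ddot x=u$.
\end{theorem}

\begin{proof}
Every motion in $\U$ has the form $R=\Phi(x)$ locally in time, and then
\begin{equation}\label{eq:product}
 \Omega=M\dot x,\qquad \dot\Omega=M\ddot x+\dot M\dot x .
\end{equation}
Compare each identity with its counterpart in \eqref{eq:dict}. The first
gives $\mathscr D_R[R\sk{\Omega}]=EM^{-1}\Omega$ for every $\Omega\in\R^3$.
The second, applied to the curve in \eqref{eq:B}, on which $\dot\Omega=0$,
gives $\mathscr B$. With \eqref{eq:FG} we obtain
\begin{gather*}
 \mathscr A_R=EM^{-1}J^{-1},\qquad
 \mathscr B=-EM^{-1}\dot M\dot x,\\
 \mathscr D_R[F]=-EM^{-1}J^{-1}(\Omega\times J\Omega).
\end{gather*}
Thus $\mathscr A_R$ has the inverse $JME^{-1}$, and substitution turns
\eqref{eq:fb} into \eqref{eq:ct}. This expression is smooth in
$(x,\dot x)$, because
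$u_i=\langle a^\parallel+a^\perp,E_i(s)\rangle$ is smooth.

By \eqref{eq:ct} and \eqref{eq:product}, Euler's equation \eqref{eq:euler}
becomes $JM\ddot x=JMu$, that is, $\ddot x=u$. By \eqref{eq:dict}, this says
$D_t(v^\parallel,v^\perp)=a$, which is the right column of \eqref{eq:nf}.
The left column holds by \eqref{eq:vars}.
\end{proof}

\begin{remark}[Holonomy]
After one circuit of $\C$, the frame $E_1,E_2$ may return rotated. No
patching argument is needed on this account. Formula \eqref{eq:fb} does not
refer to coordinates, so \eqref{eq:ct} has the same value at all Fermi
coordinates of a given state.
\end{remark}

\section{Transverse Stabilization and Motion Along the Path}

Fix $k_p,k_d>0$ and use \eqref{eq:fb} with
\begin{equation}\label{eq:pd}
 a^\perp=-k_p\nu-k_dv^\perp .
\end{equation}
For $0<r\le\delta$, consider the neighborhood of $\T\C$ given by
\[
 \mathcal S_r:=\big\{(R,V)\in\T\U:
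 \|v^\perp\|^2+k_p\|\nu\|^2<k_pr^2\big\}.
\]
The next statement contains \cite[Prop.~6 and Cor.~7]{Akh26}. Since $\Phi$
is defined for all $s\in\R$, solutions can be written down directly, without
a continuation argument.

\begin{corollary}[Exponential decay and invariance]\label{cor:stab}
\leavevmode
\begin{enumerate}
\item[(i)] There are $c\ge1$ and $\lambda>0$, depending only on $k_p,k_d$,
such that for every $a^\parallel$ as in Theorem~\ref{thm:main}, the quantity
$e:=\|\nu\|^2+\|v^\perp\|^2$ satisfies $e(t)\le c\exp(-\lambda t)\,e(0)$ as
long as the closed-loop solution exists in $\T\U$.
\item[(ii)] Suppose that $a^\parallel=\kappa(q,v^\parallel)$ and that the
system $\dot q=v^\parallel$,
$\nabla^\C_{\dot q}v^\parallel=\kappa(q,v^\parallel)$ is forward complete.
Then every solution starting in $\mathcal S_r$ exists and stays in
$\mathcal S_r$ for all $t\ge0$. In particular, $\|\nu(t)\|<r$ and the
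estimate in (i) holds for all $t\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Lift $q(t)$ through the covering $\gamma$ to $s(t)\in\R$, and put
$z_i=\langle\nu,E_i(s)\rangle$. Then $R=\Phi(s,z)$ on the whole interval of
existence, with $\|\nu\|=\|z\|$ and $\|v^\perp\|=\|\dot z\|$. By
Theorem~\ref{thm:main},
\begin{equation}\label{eq:lin}
 \ddot z+k_d\dot z+k_pz=0 .
\end{equation}
This linear equation is Hurwitz and involves only the gains.

(ii) Choose Fermi coordinates of the initial state. Let $z(t)$, $t\ge0$,
solve \eqref{eq:lin} with these initial data, and let $s(t)$, $t\ge0$, be
the corresponding lift of the solution of the tangential system. The
function $\|\dot z\|^2+k_p\|z\|^2$ has derivative $-2k_d\|\dot z\|^2$, so it
stays below $k_pr^2$. Hence $x=(s,z)$ stays in $\X$, and it solves
$\ddot x=u$. Therefore $\Phi(x(t))$ is the closed-loop motion for all
$t\ge0$, and its state remains in $\mathcal S_r$.
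\end{proof}

Taking $e(0)=0$ shows that $\T\C$ is invariant. Thus
\eqref{eq:fb} and \eqref{eq:pd} solve Problem~\ref{prob} for every
tangential law as in (ii). One example is $u_0=-k(\dot s-\sigma)$ with
$k>0$, which regulates the speed along the path to a constant $\sigma$.

\section{Closed-Form Jacobian and a Fiber Example}

The proofs above need no formula for $M$, but one is useful for evaluating
\eqref{eq:ct}. Write $E_i=\gamma\sk{n_i}$ with $n_i(s)\in\R^3$, and let a
prime denote $d/ds$. By \eqref{eq:LC} and $n_0^Tn_i=0$, parallelism of the
normal frame means
\begin{equation}\label{eq:frame}
 n_i'=-\tfrac12\,n_0\times n_i-(n_i^Tn_0')\,n_0,\qquad i=1,2 .
\end{equation}
Put $\xi=z_1n_1+z_2n_2$, $\rho=\|z\|$, and $\alpha=2\sin(\rho/2)/\rho$, with
$\alpha=1$ at $\rho=0$. The matrix
$S:=\int_{-1/2}^{1/2}\exp(\theta\sk{\xi})\,d\theta$ fixes $\xi$ and
multiplies vectors orthogonal to $\xi$ by $\alpha$.

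\begin{proposition}[Jacobian of Fermi coordinates]\label{prop:M}
With $h:=\cos(\rho/2)-\alpha\,\xi^Tn_0'$, one has on $\X$
\[
 M=\exp(-\tfrac12\sk{\xi})
 \begin{bmatrix}h\,n_0&Sn_1&Sn_2\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
Differentiating $R=\gamma(s)\exp\sk{\xi}$ gives
\[
 \Omega=\dot s\exp(-\sk{\xi})n_0
 +\int_0^1\exp(-\theta\sk{\xi})\,\dot\xi\,d\theta ,
\]
and therefore
\[
 \exp(\tfrac12\sk{\xi})\,\Omega
 =\dot s\exp(-\tfrac12\sk{\xi})n_0+S\dot\xi .
\]
Both $n_0$ and $n_0\times\xi$ are orthogonal to $\xi$. Rodrigues' formula
and \eqref{eq:frame} thus yield
\begin{gather*}
 \exp(-\tfrac12\sk{\xi})n_0
 =\cos(\rho/2)\,n_0+\tfrac\alpha2\,n_0\times\xi,\\
 S\dot\xi=\dot z_1Sn_1+\dot z_2Sn_2
 -\alpha\dot s\big(\tfrac12n_0\times\xi+(\xi^Tn_0')n_0\big).
\end{gather*}
The cross products cancel, and the formula follows from $\Omega=M\dot x$.
\end{proof}

For the fiber path $\gamma(s)=R_0\exp(s\sk{b})$, $\|b\|=1$, studied
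in~\cite{Akh26}, we have $n_0=b$ and
$n_i(s)=\exp(-\tfrac s2\sk{b})\,n_i(0)$. The normal frame changes sign after
one circuit, so nontrivial holonomy occurs already in this example. Moreover,
$|\det M|=|h\alpha|=|\sin\rho|/\rho$. This expression first vanishes at
$\rho=\pi$, in agreement with the tube radius found
in~\cite[Prop.~8]{Akh26}.

\section{Conclusions}

On a tube around a smooth embedded closed path in $\SO$, the intrinsic
linearizing feedback for a fully actuated rigid body is computed torque in
Fermi coordinates. Its existence, its smoothness, and its normal form follow
from the identity $\Omega=M\dot x$ and its time derivative. Beyond the tube
itself, the geometric input is a parallel frame along the path, which is
available because the path has dimension one.

\end{document}
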